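# A Potential-Function Proof of the Regret Bound for Context-Aware Multi-Agent Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** MACUCB, proposed by Lin, He and An, coordinates loosely coupled agents by zooming in on their context spaces. Its regret analysis, like that of contextual zooming before it, distributes the rounds among the balls and counts how many rounds each ball receives. We give a shorter proof without this bookkeeping. First, we attach to each agent a potential that measures the total precision of its balls. Second, we show that in every round the confidence term of the action played is at most a fixed tolerance plus seven times the increase of the potential. The regret bound follows by telescoping. It holds for the original algorithm, with the original assumptions, constants and success probability. The only external result used is Hoeffding's lemma.

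**Keywords:** Multi-agent contextual bandit · Loose couplings · Zooming · Potential function.

## 1 Introduction

Agents that make joint decisions repeatedly must learn which actions suit which circumstances. This is difficult for two reasons. First, there are exponentially many joint actions. Second, a context may never recur, so observations must be transferred between similar contexts. Lin, He and An [6] address both difficulties with MACUCB, which combines optimization over a coordination graph [3] with zooming [5, 7]. Their main theorem bounds the regret by the covering numbers of the individual context spaces.

The work most relevant to ours is the proof in [6] and its model, Slivkins' analysis of contextual zooming [7]. In both algorithms a ball stays in use after it has produced children, so its radius alone does not limit how often it is played. Both proofs handle this by charging. They prove separate bounds for parent and non-parent balls, reassign each round of a parent to a child, count the rounds assigned to each ball, and regroup the regret by radius. A different tradition bounds cumulative uncertainty by the growth of a potential, as in linear bandits [1] and, more generally, in amortized analysis [8]. Wang et al. [9] bring a determinant argument of this kind to Lipschitz bandits. However, their inequalities concern nested partitions in which a cell counts all earlier samples inside it, whereas the balls of MACUCB overlap and start with no samples.

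Our contribution is a potential suited to such balls. It increases both when a ball that is still short of samples is played and when a child is generated. A single one-round inequality (Lemma 2) then replaces the whole charging scheme, and it also covers the initial balls, which have no parent. The remaining ingredients are known, and we prove them in full. They are optimism [2], martingale concentration for the samples of a ball [7], and two observations from [6, 7]: a ball can borrow the accuracy of its parent, and balls of equal radius have separated centres.

## 2 Motivation Scenario

This section explains the choice of potential and is not used in the proofs.

In the application of [6], an agent is a cloudlet that observes recent demand and decides how many machines to rent. Suppose that it evaluates one rental option by averaging $k$ scores collected in a ball of contexts of radius $r$. The sampling error is about $\sqrt{L/k}$, where $L=4\log T$, and the bias is about $r$. The error of the estimate is thus about $w=\max\{r,\sqrt{L/k}\}$.

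Now follow the quantity $L/w$. While sampling error dominates, it equals $\sqrt{Lk}$, and one more sample raises it by about $w/2$. Its growth therefore pays for the error. Once bias dominates, it stops at $L/r$. From then on, every play generates a new ball, whose own value of $L/w$ pays instead. This suggests summing $L/w$ over the balls. The largest possible value of this sum has exactly the form of the regret bound in [6].

## 3 Problem Description

There are $n$ agents and $T$ rounds. Agent $i$ has a finite action set $\mathcal A_i$ and a metric space of contexts $(\mathcal X_i,\mathcal D)$ of diameter at most 1. In round $t$, the agents see contexts $x_{i,t}\in\mathcal X_i$, choose a joint action $\mathbf a_t=(a_{1,t},\dots,a_{n,t})$, and observe scores $s_{i,t}\in[0,1]$. Given everything up to and including the choice of $\mathbf a_t$, the score $s_{i,t}$ has mean $\mu_i(a_{i,t},x_{i,t})$, where $\mu_i:\mathcal A_i\times\mathcal X_i\to[0,1]$. Contexts may depend on the past, and the scores of different agents need not be independent.

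The agents form $m$ possibly overlapping groups $\mathcal C^1,\dots,\mathcal C^m$. A *score vector* $\boldsymbol\nu$ assigns a number $\nu_i(a)\in[0,1]$ to every action $a$ of every agent $i$. The global utility is
$$\mathcal F(\mathbf a,\boldsymbol\nu)=\sum_{j=1}^m f^j(\mathbf a^j,\boldsymbol\nu^j),$$
where $\mathbf a^j$ and $\boldsymbol\nu^j$ are the restrictions to $\mathcal C^j$. Let $\boldsymbol\mu_t$ be the score vector with entries $\mu_i(a,x_{i,t})$, and let $\mathbf a_t^*$ maximize $\mathcal F(\cdot,\boldsymbol\mu_t)$. The regret is
$$Reg_T=\sum_{t=1}^T\big(\mathcal F(\mathbf a_t^*,\boldsymbol\mu_t)-\mathcal F(\mathbf a_t,\boldsymbol\mu_t)\big).$$

We make the two assumptions of [6, Theorem 1]. The first is needed only for the mean scores.

**Lipschitz Score Functions.** For all $i$, $a\in\mathcal A_i$ and $x,y\in\mathcal X_i$,
$$|\mu_i(a,x)-\mu_i(a,y)|\le\mathcal D(x,y).\tag{1}$$

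**Lipschitz Utility Functions.** There is $\alpha>0$ such that, for all $j$, $\mathbf a$, $\boldsymbol\nu$ and $\tilde{\boldsymbol\nu}$,
$$|f^j(\mathbf a^j,\boldsymbol\nu^j)-f^j(\mathbf a^j,\tilde{\boldsymbol\nu}^j)|\le\alpha\sum_{i\in\mathcal C^j}|\nu_i(a_i)-\tilde\nu_i(a_i)|.\tag{2}$$

The theorem below is vacuous for $T=1$. We therefore assume $T\ge2$, so that $L\triangleq4\log T>1$.

## 4 Algorithm

We recall MACUCB from [6]. At the start of round $t$, agent $i$ holds a collection $\mathcal B^t_{i,a}$ of closed balls for each action $a$. Their disjoint union over $a$ is $\mathcal B_i^t$. Each collection starts with one ball of radius 1, which covers $\mathcal X_i$, and balls are never removed.

Write $R(B)$ for the radius of $B$ and $D(B,B')$ for the distance between the centres of two balls. Let $n_t(B)$ be the number of plays of $B$ before round $t$. Let $\bar s_t(B)$ be the average score of these plays, or any value in $[0,1]$ if there are none. Put
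$$conf_t(B)\triangleq\sqrt{\frac{L}{1+n_t(B)}}.$$
Each round applies three rules, with ties broken arbitrarily.

**Estimation rule:** A ball $B\in\mathcal B^t_{i,a}$ is *relevant* if it contains $x_{i,t}$ and no ball of smaller radius in $\mathcal B^t_{i,a}$ does. Its confidence term is
$$U_t(B)\triangleq R(B)+\min_{B'\in\mathcal B^t_{i,a}}\big(D(B,B')+conf_t(B')+R(B')\big).\tag{3}$$
The minimizer $B_{rep}$ is its *representative*, and its estimate is $\bar s_t(B_{rep})$. For each $a$, the agent picks the relevant ball $\hat B_{i,a}$ with the largest sum of estimate and confidence term. We denote this ball's estimate by $\hat\mu_{i,t}(a)$ and its confidence term by $U_{i,t}(a)$. The estimates form the score vector $\hat{\boldsymbol\mu}_t$.

**Selection rule:** The agents play a joint action $\mathbf a_t$ that maximizes
$$\mathcal F(\mathbf a,\hat{\boldsymbol\mu}_t)+C_t(\mathbf a),\qquad\text{where }\ C_t(\mathbf a)\triangleq\alpha\sum_{j=1}^m\sum_{i\in\mathcal C^j}U_{i,t}(a_i).$$
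The ball $\hat B_{i,a_{i,t}}$ is *played* and records the score $s_{i,t}$. The maximizer is computed exactly by variable elimination, whose details do not affect the regret.

**Generation rule:** If the ball $B$ played by agent $i$ satisfies $conf_{t+1}(B)\le R(B)$, then a ball with centre $x_{i,t}$, radius $R(B)/2$ and no plays is added to the same collection. Its *parent* is $B$.

## 5 Regret Analysis

Let $N_r(\mathcal X_i)$ be the least number of closed balls of radius $r/2$ that cover $\mathcal X_i$. Let $\mathbf R(\varepsilon,1)$ be the set of those $r\in\{1,\frac12,\frac14,\dots\}$ with $r>\varepsilon$.

**Theorem 1** (Lin, He and An [6])**.** *Under Eqs. (1) and (2), with probability at least $1-2nT^{-2}$, MACUCB satisfies*
$$Reg_T\le2\alpha\sum_{j=1}^m\sum_{i\in\mathcal C^j}\ \inf_{\varepsilon\in(0,1)}\Bigg(7\varepsilon T+|\mathcal A_i|\sum_{r\in\mathbf R(\varepsilon,1)}\frac{28N_r(\mathcal X_i)\log T}{r}\Bigg).$$

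The proof uses two lemmas. The first says that the confidence terms are valid.

**Lemma 1.** *With probability at least $1-2nT^{-2}$, for all $i$, $t\in[T]$ and $a\in\mathcal A_i$,*
$$|\hat\mu_{i,t}(a)-\mu_i(a,x_{i,t})|\le U_{i,t}(a).$$

*Proof of Lemma 1.* Fix an agent $i$ and $b,k\in[T]$. Let $I_t=1$ if agent $i$ generates a ball in round $b$ and round $t$ is one of the first $k$ plays of that ball. Otherwise let $I_t=0$. Put
$$Z_{i,b,k}=\sum_{t=1}^T I_t\big(s_{i,t}-\mu_i(a_{i,t},x_{i,t})\big).$$
Hoeffding's lemma [4] states that $\mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for every random variable $Y\in[0,1]$ and real $\lambda$. Since $I_t$ is determined before the scores of round $t$ are drawn, applying it conditionally in each round gives $\mathbb E\exp(\lambda Z_{i,b,k}-\frac{\lambda^2}{8}\sum_tI_t)\le1$. As $\sum_tI_t\le k$, Markov's inequality with $\lambda=\pm\sqrt{8L/k}$ yields
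$$\Pr\big(|Z_{i,b,k}|>\sqrt{kL/2}\big)\le2e^{-L}=2T^{-4}.$$
Thus, with probability at least $1-2nT^{-2}$, all $nT^2$ sums satisfy $|Z_{i,b,k}|\le\sqrt{kL/2}$.

On this event, fix $i,t,a$, and let $B=\hat B_{i,a}$ have representative $B'$. If $U_{i,t}(a)\ge1$, the claim is trivial. Otherwise $R(B')<1$ and $conf_t(B')<1$, so $B'$ was generated in some round $b$ and has $k=n_t(B')\ge1$ plays. Its average score $\hat\mu_{i,t}(a)$ differs from the average of the corresponding $k$ means by
$$|Z_{i,b,k}|/k\le\sqrt{L/(2k)}\le conf_t(B').$$
These plays used action $a$ at contexts in $B'$, while $x_{i,t}\in B$. By Eq. (1), each of the $k$ means is within $R(B')+D(B,B')+R(B)$ of $\mu_i(a,x_{i,t})$. The two error bounds add up to $U_{i,t}(a)$. □

The rest of the analysis is deterministic. Fix an agent $i$ and $\varepsilon\in(0,1)$, and define the **potential**
$$\Phi_t\triangleq\sum_{B\in\mathcal B_i^t:\ R(B)>\varepsilon}\frac{L}{\max\{R(B),\,conf_t(B)\}}.$$
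Its terms are positive, and none of them ever decreases or disappears.

**Lemma 2.** *In every round $t$,*
$$U_{i,t}(a_{i,t})\le7\varepsilon+7(\Phi_{t+1}-\Phi_t).$$

*Proof of Lemma 2.* Let $B$ be the ball played, and write $U=U_t(B)$, $r=R(B)$ and $c=conf_{t+1}(B)$. We may assume $U>7\varepsilon$. Then $B$ is counted in $\Phi_t$. Indeed, if $r\le\varepsilon$, then $B$ has a parent $B'$, for which $D(B,B')$, $conf_t(B')$ and $R(B')$ are all at most $2r$, and Eq. (3) would give $U\le7r\le7\varepsilon$.

Taking $B'=B$ in Eq. (3) and using $conf_t(B)\le\sqrt2\,c$, we get
$$U\le2r+\sqrt2\,c\le\tfrac72\max\{r,c\}.\tag{4}$$
So it suffices to show that the potential grows by at least $\frac12\max\{r,c\}$.

If $c>r$, then with $k=n_{t+1}(B)$ the term of $B$ grows by
$$\sqrt{L(k+1)}-\sqrt{Lk}\ \ge\ \frac{\sqrt L}{2\sqrt{k+1}}=\frac c2.$$

If $c\le r$, then a ball of radius $r/2$ is generated. By Eq. (4), $r/2\ge U/7>\varepsilon$. The new ball is therefore counted in $\Phi_{t+1}$, where its term is $\sqrt L>r/2$. □

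*Proof of Theorem 1.* On the event of Lemma 1, Eq. (2) gives $|\mathcal F(\mathbf a,\hat{\boldsymbol\mu}_t)-\mathcal F(\mathbf a,\boldsymbol\mu_t)|\le C_t(\mathbf a)$ for every $\mathbf a$ and $t$. By the selection rule,
$$\mathcal F(\mathbf a_t^*,\boldsymbol\mu_t)\le\mathcal F(\mathbf a_t^*,\hat{\boldsymbol\mu}_t)+C_t(\mathbf a_t^*)\le\mathcal F(\mathbf a_t,\hat{\boldsymbol\mu}_t)+C_t(\mathbf a_t)\le\mathcal F(\mathbf a_t,\boldsymbol\mu_t)+2C_t(\mathbf a_t).$$
Hence
$$Reg_T\le2\alpha\sum_{j=1}^m\sum_{i\in\mathcal C^j}\sum_{t=1}^TU_{i,t}(a_{i,t}).\tag{5}$$

Fix $i$ and $\varepsilon$. When a ball of radius $r$ is generated, its parent is relevant and has radius $2r$, so its centre lies in no earlier ball of radius $r$ in the same collection. The centres of the balls of radius $r$ in one collection are thus more than $r$ apart. A ball of radius $r/2$ contains at most one of these centres, so there are at most $N_r(\mathcal X_i)$ of them. Each such ball contributes at most $L/r$ to the potential. Summing Lemma 2 over $t$ gives
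$$\sum_{t=1}^TU_{i,t}(a_{i,t})\le7\varepsilon T+7\Phi_{T+1}\le7\varepsilon T+|\mathcal A_i|\sum_{r\in\mathbf R(\varepsilon,1)}\frac{7L\,N_r(\mathcal X_i)}{r}.$$
This holds on every run and for every $\varepsilon\in(0,1)$. Take the infimum for each agent, substitute into Eq. (5), and recall that $7L=28\log T$. □

The rate in terms of the covering dimension follows as in [6].

**Corollary 1.** *Suppose in addition that $N_r(\mathcal X_i)\le\beta r^{-d}$ for all $i$ and $r\in(0,1]$, where $d\ge0$. Let $K=\sum_{j=1}^m\sum_{i\in\mathcal C^j}|\mathcal A_i|$. With probability at least $1-2nT^{-2}$,*
$$Reg_T\le2\alpha(7+56\beta)\,K\,T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}}.$$

*Proof of Corollary 1.* Take $\varepsilon=((\log T)/T)^{1/(d+2)}$ in Theorem 1 and use the geometric sum $\sum_{r\in\mathbf R(\varepsilon,1)}r^{-d-1}\le2\varepsilon^{-d-1}$. □

**Remark.** The argument also covers three points at which the proof in [6] needs repair.

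1. The bound $U_t(B)\le7R(B)$ in [6, Lemma 3] presumes that $B$ has a parent. It fails in round 1 once $T\ge519$, since then $U_1(B)=2+\sqrt L>7$. We use a parent only when $R(B)\le\varepsilon<1$.
2. The bound $U_t(B)\le3R(B)$ is applied there whenever $B$ generates a child. It relies on $conf_t(B)\le R(B)$, but for the first child this inequality holds only at time $t+1$. Eq. (4) is valid in every round.
3. The proof of [6, Lemma 1] applies Hoeffding's inequality to a ball and a sample size that depend on the data. Indexing by the generation round $b$ and the count $k$ removes this dependence at no cost in probability.

## 6 Conclusion

We have proved the regret bound of MACUCB, with its original constants, from a confidence lemma and a one-round potential inequality. The rounds are never partitioned or reassigned to other balls, and the number of plays of a ball is never bounded in terms of its radius. The proof also explains the two terms of the bound. The first is the tolerance $7\varepsilon$ allowed in each round. The second is seven times the capacity of the potential, as limited by the covering numbers.
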